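# On Noisy Information Asymmetry in Multi-Agent Reinforcement Learning: A Sharp Threshold for Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tampubolon, Ceribasic and Boche showed that two Q-learners converge in general-sum Markov games when one of them sees the other's action and keeps a separate Q-table for each such action. We determine how accurately the action must be seen. For an arbitrary finite observation channel and a small Boltzmann temperature $\tau$, we give matching sufficient and necessary conditions for convergence in all communicating games. Erasures are tolerated up to a rate of order $\tau^2$. Undetected errors are tolerated only up to the rate $e^{-(H+o(1))/\tau}$, where $H$ is the horizon of the uninformed agent. If the informed agent takes independent noisy looks at each action, she needs $(1+o(1))H/(\tau D)$ of them, where $D$ is the smallest Kullback–Leibler divergence between the observation laws of two actions. Beyond these thresholds there is a game in which, almost surely, neither agent's policy converges.

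## I. Introduction

*Imperfect observation in applications.* An agent who knows what another agent does usually owes this knowledge to a sensor. A secondary user in a cognitive radio network senses the spectrum, and a defender relies on an intrusion detector. Such devices sometimes return no answer and sometimes a wrong one.

*Q-learning with information asymmetry.* In [1], a localized agent (LA) moves first, and a globalized agent (GA) moves after seeing LA's action. LA runs ordinary Q-learning (LAQGI), while GA runs one Q-learner per action of LA (GAQL). Given sufficient exploration, both converge for arbitrary rewards [1, Theorem 3]. The reason is that LA decides when a table of GA is updated but has no influence on its limit.

*Problem formulation.* With a noisy observation, the meaning of a signal depends on LA's policy. This closes a feedback loop between the learners, and so we ask:

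<p align="center"><i>How accurately must GA see LA's action for the two Q-learners to converge?</i></p>

### Our Contributions

Our main result, Theorem 2, answers this question for every finite channel in terms of one tail probability of its log-likelihood ratio. The constants do not depend on the number of signals. The thresholds in the abstract are special cases.

The necessity part is the main work. For every channel beyond the threshold, we construct a game whose only rest point is unstable.

Two shorter results complement the theorem. First, exponentially rare errors can improve the policy that GA learns; our example also shows that the optimality claims in [1, Lemma 5 and Theorem 6] fail as stated. Second, a GA who knows an invertible channel can restore convergence by changing her update.

### Relation to Prior Works

**Imperfectly Observed Commitment:** Bagwell [2] showed that arbitrarily small observation noise can remove the first-mover advantage from the pure equilibria of a leader–follower game. Van Damme and Hurkens [3] recovered it in mixed equilibria, and Oechssler and Schlag [4] compared learning dynamics in Bagwell's example. We use Bagwell's insight that an unexpected signal is attributed to noise. These works concern equilibrium selection in one-shot games, whereas we ask whether learning converges in all Markov games.

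**Boltzmann Q-Learning in Games:** Convergence is known under payoff restrictions, such as zero-sum rewards [5], or with enough exploration [6]. Hamed, Marden and Shamma [7] give a weak-coupling condition for softmax Q-value iteration. Our sufficient condition is of the same kind and uses the contraction method of [8], with the weak coupling supplied by the channel. The closest result is [1, Theorem 3], which treats the noiseless channel. We know of no earlier noise threshold for this problem.

**Learning over Channels:** Akyol and Vasconcelos [9] study log-linear learning in coordination games over binary symmetric and erasure channels, where the two kinds of noise enter through comparable attenuation factors. In our setting their tolerable rates are exponentially far apart. The relevant statistic turns out to be that of Forney's decoder with erasures [10].

**Non-Convergence:** Cyclic negative feedback is a classical obstacle to learning [11], [12]. Like [12], we deduce non-convergence from linear instability, using a theorem of Pemantle's type [13], [14]. What is new here is that the cycle is driven by the rare errors of an arbitrary given channel.

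### Structure of Our Work

- Section II describes the model.
- Section III states the threshold and proves sufficiency.
- Section IV constructs the games that prove necessity.
- Section V examines the optimality of GA's learned policy.
- Section VI gives the corrected update.

### Basic Notions and Notations

All state, action and signal sets are finite, and $\|\cdot\|$ is the maximum norm. We write $\phi(g)=1/(1+e^{-g})$ and

$$\Phi(\ell,g):=\phi(g+\ell)+\phi(g-\ell)-1=\frac{\sinh g}{\cosh g+\cosh \ell},$$

with $\Phi(\pm\infty,g)=\phi'(\pm\infty)=0$. The function $\Phi$ is nondecreasing in $g$. For $g>0$ it is strictly decreasing in $|\ell|$.

## II. Model Description

### A. LA-GA Game with an Observation Channel

Fix discount factors $\beta_{\rm lo},\beta_{\rm gl}\in(0,1)$, and put $H_{\rm lo}=1/(1-\beta_{\rm lo})$ and $H_{\rm gl}=1/(1-\beta_{\rm gl})$. Fix LA's action set $\mathcal A$, with $m=|\mathcal A|\ge2$.

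A ***game*** consists of a state set $\mathcal S$, an action set $\mathcal B$ for GA, a transition kernel $P(s'|s,a,b)$, and rewards $r^{\rm lo},r^{\rm gl}:\mathcal S\times\mathcal A\times\mathcal B\to[0,1]$. It is ***communicating*** if every state can be reached from every other with positive probability under some sequence of joint actions.

A ***channel*** is a kernel $W(z|a)$ from $\mathcal A$ to a signal set $\mathcal Z$. We assume that every signal has positive probability under some action.

### B. Game Learning Model

LA keeps a table $x(s,a)\in[0,H_{\rm lo}]$, and GA keeps a table $y(s,z,b)\in[0,H_{\rm gl}]$. Let $\mathcal K$ be the box of all such pairs $\theta=(x,y)$. Write $y_z=y(\cdot,z,\cdot)$, $V_x(s)=\max_a x(s,a)$ and $U_y(s,z)=\max_b y(s,z,b)$. The ***learning policies*** are

$$\pi_x(a|s)\propto e^{x(s,a)/\tau},\qquad \sigma_y(b|s,z)\propto e^{y(s,z,b)/\tau}.$$

The learning rate is $\gamma_t=(t+1)^{-\omega}$, with $\omega\in(1/2,1]$ fixed.

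**Algorithm 1 (Noisy LAQGI-GAQL).** Start from any state $S_0$ and any $\Theta_0=(X_0,Y_0)\in\mathcal K$. In round $t$:

1. Draw $A_t\sim\pi_{X_t}(\cdot|S_t)$, $Z_t\sim W(\cdot|A_t)$, $B_t\sim\sigma_{Y_t}(\cdot|S_t,Z_t)$ and $S_{t+1}\sim P(\cdot|S_t,A_t,B_t)$. Let $R^{\rm lo}_t,R^{\rm gl}_t$ be the rewards at $(S_t,A_t,B_t)$.
2. Update the following two entries and keep all others:

$$\begin{aligned}
X_{t+1}(S_t,A_t)&=(1-\gamma_t)X_t(S_t,A_t)+\gamma_t\,[R^{\rm lo}_t+\beta_{\rm lo}V_{X_t}(S_{t+1})],\\
Y_{t+1}(S_t,Z_t,B_t)&=(1-\gamma_t)Y_t(S_t,Z_t,B_t)+\gamma_t\,[R^{\rm gl}_t+\beta_{\rm gl}U_{Y_t}(S_{t+1},Z_t)].
\end{aligned}$$

For $Z_t=A_t$ this is the algorithm of [1]. The iterates $\Theta_t=(X_t,Y_t)$ stay in $\mathcal K$.

**Definition 1.** The pair $(W,\tau)$ is ***stable*** if $\Theta_t$ converges almost surely in every communicating game and from every initial condition.

### C. Rest Points

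Let $\mu_x(a|s,z)\propto\pi_x(a|s)W(z|a)$ be the posterior of LA's action. The mean targets of the two updates define a map $F=(F^{\rm lo},F^{\rm gl}):\mathcal K\to\mathcal K$:

$$\begin{aligned}
F^{\rm lo}(\theta)(s,a)&=\sum_{z,b}W(z|a)\sigma_y(b|s,z)\Big[r^{\rm lo}(s,a,b)+\beta_{\rm lo}\sum_{s'}P(s'|s,a,b)V_x(s')\Big],\\
F^{\rm gl}(\theta)(s,z,b)&=\sum_a\mu_x(a|s,z)\Big[r^{\rm gl}(s,a,b)+\beta_{\rm gl}\sum_{s'}P(s'|s,a,b)U_y(s',z)\Big].
\end{aligned}$$

A ***rest point*** is a fixed point of $F$. One exists by Brouwer's theorem.

**Lemma 1.** *In a communicating game, almost every sample path has the following properties.*

1. *If $\tilde F:\mathcal K\to\mathcal K$ is a contraction in a weighted maximum norm and $F(\Theta_t)-\tilde F(\Theta_t)\to0$, then $\Theta_t$ converges to the fixed point of $\tilde F$. The map $\tilde F$ may depend on the path.*
2. *If $\pi_{X_t}$ or $\sigma_{Y_t}$ converges, then $\Theta_t$ converges to a rest point.*

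The proof is in Appendix A.

## III. Noisy LA-GA Q-Learning – Convergence Result

### A. The Threshold

Define

$$\Lambda_a(z)=\ln\frac{W(z|a)}{\sum_{a'\ne a}W(z|a')}\in[-\infty,\infty],\qquad \mathcal E_W(L)=\max_a W\big(\{z:\Lambda_a(z)\le L\}\,\big|\,a\big).$$

Forney's decoder with threshold $L\ge0$ outputs $a$ if $\Lambda_a(z)>L$, and erases if no such $a$ exists. Thus $\mathcal E_W(L)$ is its worst-case probability of not returning the true action.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $C=C(\eta,\beta_{\rm lo},\beta_{\rm gl})$ and $\tau_0=\tau_0(\eta,\beta_{\rm lo},\beta_{\rm gl},m)>0$ such that the following holds for all $\tau\le\tau_0$ and all channels $W$.*

1. *If $\displaystyle \mathcal E_W\Big(\frac{H_{\rm lo}+\eta}{\tau}\Big)\le\frac{\tau^2}{2H_{\rm lo}^2H_{\rm gl}^2}$, then $(W,\tau)$ is stable.*
2. *If $\displaystyle \mathcal E_W\Big(\frac{H_{\rm lo}-\eta}{\tau}\Big)\ge C\tau^2$, then there is a communicating game in which, from every initial condition, almost surely neither $\pi_{X_t}$ nor $\sigma_{Y_t}$ converges.*

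**Corollary 3.** *Fix $\eta\in(0,1)$. The following holds for all sufficiently small $\tau$.*

1. *(Erasures.) Suppose that the action is erased with probability $\delta$ and is otherwise seen correctly. The pair is stable if $\delta\le\tau^2/(2H_{\rm lo}^2H_{\rm gl}^2)$, and is not stable if $\delta\ge C\tau^2$.*
2. *(Errors.) Suppose that the action is replaced by a uniformly chosen other action with probability $\delta\le1/2$. The pair is stable if $\delta\le e^{-(H_{\rm lo}+\eta)/\tau}$, and is not stable if $\delta\ge e^{-(H_{\rm lo}-\eta)/\tau}$.*
3. *(Repeated looks.) Suppose that the signal consists of $n$ independent outputs of a fixed channel $W_0$ with positive entries, and that $D=\min_{a\ne a'}D_{\rm KL}(W_0(\cdot|a)\|W_0(\cdot|a'))>0$. The pair is stable if $n\ge\frac{H_{\rm lo}+\eta}{\tau D}$, and is not stable if $n\le\frac{H_{\rm lo}-\eta}{\tau D}$. The latter conclusion persists if the signal is first passed through any further channel, such as a decoder or a quantizer.*

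The corollary is proved in Appendix A.

**Remark 1.** The exponential scale arises as follows. At some state, LA may play an action with probability close to $e^{-H_{\rm lo}/\tau}$. Errors at that rate suffice to make the corresponding signal ambiguous there. GAQL bootstraps within the table of the current signal, so it carries this ambiguity to states where the same signal is common.

### B. Sufficiency

The following condition applies at every temperature.

**Theorem 4.** *Put $\rho_z=\min\{1,\,2\exp(H_{\rm lo}/\tau-\max_a\Lambda_a(z))\}$ and $\bar\rho=\max_a\sum_zW(z|a)\rho_z$. If $H_{\rm lo}^2H_{\rm gl}^2\,\bar\rho<\tau^2$, then every communicating game has a unique rest point, and $\Theta_t$ converges to it almost surely.*

*Proof.* Let $p(i)\propto c_ie^{g_i/\tau}$ with $c_i\geq0$, and let $h_i\in[0,H]$. The derivative of $\sum_ip(i)h_i$ with respect to $g$ in a direction $u$ is $\mathrm{Cov}_p(h,u)/\tau$. For independent $I,I'\sim p$,

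$$|\mathrm{Cov}_p(h,u)|=\tfrac12\big|\mathbb E(h_I-h_{I'})(u_I-u_{I'})\big|\le H\|u\|\,\mathbb P(I\ne I').$$

Moreover, $\mathbb P(I\ne I')\le\min\{1,2(1-p(i))\}$ for every $i$. On $\mathcal K$ we have $1-\mu_x(a|s,z)\le e^{H_{\rm lo}/\tau-\Lambda_a(z)}$. Since $\mathcal K$ is convex, it follows that

$$\begin{aligned}
\|F^{\rm gl}_z(\theta)-F^{\rm gl}_z(\theta')\|&\le\beta_{\rm gl}\|y_z-y'_z\|+\frac{H_{\rm gl}\rho_z}{\tau}\|x-x'\|,\\
\|F^{\rm lo}(\theta)-F^{\rm lo}(\theta')\|&\le\beta_{\rm lo}\|x-x'\|+\frac{H_{\rm lo}}{\tau}\max_a\sum_zW(z|a)\|y_z-y'_z\|.
\end{aligned}$$

Use the norm $\max\{\|x\|,\max_z\|y_z\|/w_z\}$ with $w_z=H_{\rm gl}^2\rho_z/\tau+\epsilon$. For small $\epsilon>0$,

$$\beta_{\rm gl}w_z+\frac{H_{\rm gl}\rho_z}{\tau}<w_z,\qquad \beta_{\rm lo}+\frac{H_{\rm lo}}{\tau}\Big(\frac{H_{\rm gl}^2\bar\rho}{\tau}+\epsilon\Big)<1 .$$

So $F$ is a contraction, and Lemma 1 applies. ∎

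Part 1 of Theorem 2 follows, because $\bar\rho\le\mathcal E_W((H_{\rm lo}+\eta)/\tau)+2e^{-\eta/\tau}$.

## IV. Non-Convergence – The Ring Game

The game is a ring of an odd number of cells. In each cell GA casts a vote, which changes LA's policy in the preceding cell. This changes the meaning of the signals there, and pushes GA's vote in that cell in the opposite direction.

Signals of different reliability become ambiguous under different policies of LA. We therefore let GA also choose a level $j$, and we arrange that each signal's table prefers a level at which that signal is ambiguous. This is what makes $C$ independent of $|\mathcal Z|$.

### A. Construction

Put $h=H_{\rm lo}-\eta$. Choose $\kappa\in(0,1/2)$, depending only on $\eta$ and $\beta_{\rm lo}$, such that

$$\Gamma:=1+\frac{\beta_{\rm lo}(1-\kappa)^2}{1-\beta_{\rm lo}(1-\kappa)}>H_{\rm lo}-\frac\eta2 .$$

Set $\kappa'=\beta_{\rm lo}\kappa/3$ and $C=400/(\beta_{\rm gl}\kappa')$. Assume that $\mathcal E_W(h/\tau)\ge C\tau^2$ and that $\tau\le\eta/8$ is sufficiently small.

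Label $\mathcal A=\{1,\dots,m\}$ so that action $1$ attains the maximum in $\mathcal E_W(h/\tau)$. Let $\mathcal Z_0=\{z:|\Lambda_1(z)|\le h/\tau\}$. Since $W(\{\Lambda_1<-h/\tau\}|1)\le me^{-h/\tau}$, for small $\tau$ we have

$$W(\mathcal Z_0|1)\ge C\tau^2/2.\tag{1}$$

Put $c_2=0$ and $c_a=1$ for $a\ge3$, and define

$$\ell_z=\ln\frac{W(z|1)}{\sum_{a\ge2}e^{-c_a}W(z|a)}\in[\Lambda_1(z),\Lambda_1(z)+1],\qquad \mathcal J=\{j\in\mathbb Z+\tfrac12:|j|\le h/\tau+2\}.$$

To break ties, choose $\iota\in[0,1]^{\mathcal J}$ such that $j\mapsto\tau\iota_j+\frac{\beta_{\rm gl}}4\Phi(\ell_z-j,1)$ is injective for every $z$. This excludes only finitely many hyperplanes.

GA's actions are pairs $b=(j,v)$ of a level $j\in\mathcal J$ and a vote $v\in\{-1,0,1\}$. Fix one action $b_0$ with vote $0$. Let $N\ge3$ be odd. There are three kinds of states, with $i\in\mathbb Z_N$ the cell index.

**Decision states $d(i,\varepsilon)$, $\varepsilon=\pm1$.** Under the actions $a$ and $(j,v)$,

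$$r^{\rm lo}=\mathbf 1_{\{a=1\}}\frac{2+\varepsilon v}{3},\qquad r^{\rm gl}=\tau(\mathbf 1_{\{v=0\}}+\iota_j).$$

The next state is $u(i,j,v,k)$, with $k=\pm1$ uniform.

**Probe states $u(i,j,v,k)$.** At such a state, put $c_1=j-k$ and $\chi_a=\tau(c_a-\min_{a'}c_{a'})/\Gamma$. Then $0\le\chi_a\le(h+4\tau)/\Gamma\le1$. Say that $a$ *matches* if $a=1$ and $k=1$, or if $a\ne1$ and $k=-1$. The rewards are

$$r^{\rm lo}=1-\chi_a,\qquad r^{\rm gl}=\tfrac12\mathbf 1_{\{b=b_0\}}+\tfrac12\mathbf 1_{\{a\text{ matches}\}}.$$

The next state is $\bot$ with probability $(1-\kappa)\chi_a$, and $\top$ with probability $(1-\kappa)(1-\chi_a)$. With the remaining probability $\kappa$ it is $d(i+1,\varepsilon)$, where the random sign $\varepsilon$ has mean $-vk\mathbf 1_{\{a=1\}}$.

**The states $\top$ and $\bot$.** LA receives $\mathbf 1_{\{a=1\}}$ at $\top$ and $\kappa\mathbf 1_{\{a=1\}}$ at $\bot$. GA receives $\mathbf 1_{\{b=b_0\}}$ at both. The state is kept with probability $1-\kappa$, and otherwise moves to a uniformly chosen decision state.

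This game is communicating, and its rewards lie in $[0,1]$.

### B. Instability

**Lemma 5.** *The ring game has exactly one rest point $\theta^*$. At $\theta^*$ all greedy actions are unique, and the learning policies do not depend on $N$, $i$, $\varepsilon$ or the signs of the votes.*

For a table entry $q$, let $\nu_\theta(q)>0$ be the stationary probability that $q$ is selected for updating when the policies are frozen at $\theta$. The mean vector field is $f(\theta)=\mathrm{diag}(\nu_\theta)(F(\theta)-\theta)$. By Lemma 5 it is smooth near $\theta^*$, and its Jacobian there is

$$J=\mathrm{diag}(\nu_{\theta^*})\,(F'(\theta^*)-I).$$

**Lemma 6.** *For all sufficiently large odd $N$, the matrix $J$ has an eigenvalue with positive real part.*

**Lemma 7.** *For such $N$ and every initial condition, $\mathbb P(\Theta_t\to\theta^*)=0$.*

These lemmas are proved in Appendix B.

*Proof of Theorem 2, part 2.* Take $N$ as in Lemma 6. By Lemmas 1 and 5, convergence of either learning policy implies $\Theta_t\to\theta^*$, up to a null event. By Lemma 7 this has probability zero. ∎

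## V. Optimality Analysis of Noisy LAQGI-GAQL

Exponentially rare errors can also change the outcome of a fixed game in which learning converges.

**Example 1.** Let $\mathcal S=\mathcal A=\mathcal B=\{0,1\}$ and $S_{t+1}=B_t$, with $r^{\rm lo}=\mathbf 1_{\{a=s\}}$ and $r^{\rm gl}=(1+2a-s)/3$. Let the channel flip the action with probability $\delta\le1/2$, and put $\ell=\ln\frac{1-\delta}{\delta}$.

For $x^*(s,a)=\mathbf 1_{\{a=s\}}+\beta_{\rm lo}H_{\rm lo}$ we have $\|F^{\rm lo}(x,y)-x^*\|\le\beta_{\rm lo}\|x-x^*\|$ for every $y$. The proof of Lemma 1 therefore gives $X_t\to x^*$, and then $Y_t$ converges as well. Since $\mu_{x^*}(1|1,z)-\mu_{x^*}(1|0,z)=\Phi(\ell,1/\tau)$, its limit satisfies

$$y(s,z,1)-y(s,z,0)=\frac{\beta_{\rm gl}}3\big(2\Phi(\ell,1/\tau)-1\big).$$

Against LA's greedy policy $a=s$, GA's best response is $b=1$. She learns it when $\Phi(\ell,1/\tau)>1/2$. For small $\tau$, this means that $\delta$ exceeds a value asymptotic to $e^{-1/\tau}$. Below that value she learns $b=0$ and loses $\beta_{\rm gl}H_{\rm gl}/3$.

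**Remark 2.** The case $\delta=0$ contradicts [1, Lemma 5] and GA's inequality in [1, Theorem 6]. The proof there identifies the table indexed by LA's current action with the table indexed by her next action. The convergence theorems of [1] are not affected.

The improvement in Example 1 is an instance of Bagwell's effect, and it holds in general.

**Proposition 8.** *Suppose that $W(z|a)\le e^LW(z|a')$ for all $z,a,a'$. Let $(x,y)$ be a rest point at which LA's greedy action $a^*(s)$ leads all others by at least $g$ in every state. Then every GA policy that is greedy for $y$ has value within $2mH_{\rm gl}^3e^{L-g/\tau}$ of a best response to $a^*$.*

*Proof.* We have $1-\mu_x(a^*(s)|s,z)\le\epsilon:=me^{L-g/\tau}$ for all $s$ and $z$. Let $\mathrm T$ be GA's optimal Bellman operator against $a^*$, with fixed point $Q^*$. Then $\|y_z-\mathrm Ty_z\|\le H_{\rm gl}\epsilon$, so $\|y_z-Q^*\|\le H_{\rm gl}^2\epsilon$. Each greedy action is thus $2H_{\rm gl}^2\epsilon$-optimal for $Q^*$. Summing the discounted losses gives the claim. ∎

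## VI. Restoring Convergence – Channel-Corrected GAQL

By Corollary 3, preprocessing the signal does not reduce the number of looks needed. A GA who knows the channel can instead change her update, using the unbiased-estimator correction for noisy labels [15].

Suppose that the vectors $W(\cdot|a)$ are linearly independent. Choose $K$ with $\sum_zW(z|a')K(z,a)=\mathbf 1_{\{a=a'\}}$, and fix any decoder $\hat a:\mathcal Z\to\mathcal A$.

**Algorithm 2 (Channel-corrected GAQL).** GA keeps a table $Q_t(s,a,b)$. She draws $B_t$ from the Boltzmann policy of $Q_t(S_t,\hat a(Z_t),\cdot)$ clipped to $[0,H_{\rm gl}]$. Let $\sigma_t$ be the probability of the action drawn. For every $a$, she adds to $Q_t(S_t,a,B_t)$ the amount

$$\gamma_t\frac{K(Z_t,a)}{\sigma_t}\Big[R^{\rm gl}_t+\beta_{\rm gl}\max_bQ_t(S_{t+1},a,b)-Q_t(S_t,a,B_t)\Big].$$

**Theorem 9.** *In every communicating game and for every $\tau>0$, almost surely $Q_t$ converges to the limit of noiseless GAQL, and $X_t$ converges.*

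*Proof.* Let $\mathrm T_a$ be GA's optimal Bellman operator against the constant action $a$. Given the history up to $S_t$, the mean increment of $Q_t(s,a,b)$ is

$$\alpha_t(s,a)\big[(\mathrm T_aQ_t(\cdot,a,\cdot))(s,b)-Q_t(s,a,b)\big],\qquad \alpha_t(s,a)=\gamma_t\mathbf 1_{\{S_t=s\}}\pi_{X_t}(a|s).$$

Both policies are bounded below. Hence the centered increment is $\alpha_t(s,a)\,O(1+\|Q_t\|)$, and $\sum_t\alpha_t(s,a)=\infty$ as in Lemma 1. Proposition 10 gives the first claim. GA's policy then converges, and the proof of Lemma 1, applied to $X_t$ alone, gives the second. ∎

## VII. Conclusion and Future Work

We have located the observation accuracy at which LAQGI-GAQL ceases to converge in all games. The exponent for errors and the leading constant for repeated looks are exact, and the erasure threshold is determined up to a constant factor.

The ring game depends on $W$ and $\tau$. We have not bounded its number of cells or the amplitude of its fluctuations. Both questions remain open, as does the threshold for games of a fixed size.

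## VIII. Appendix

Throughout, $\mathcal G_t$ denotes the history up to and including $S_t$.

### A. Missing Proofs in Sections II and III

*Proof of Lemma 1.* For an entry $q$, put $\alpha_t(q)=\gamma_t\,\mathbb P(q\text{ is updated in round }t\,|\,\mathcal G_t)$. Then

$$\Theta_{t+1}(q)=\Theta_t(q)+\alpha_t(q)\,(F(\Theta_t)-\Theta_t)(q)+\Xi_{t+1}(q),$$

where the $\Xi_{t+1}=O(\gamma_t)$ are martingale differences. So $\sum_t\Xi_t$ converges almost surely.

On $\mathcal K$ both policies are bounded below. Hence every block of $|\mathcal S|$ rounds visits any given state, and updates any given entry, with conditional probability bounded below. The conditional Borel–Cantelli lemma gives $\sum_t\alpha_t(q)=\infty$ almost surely for every $q$. Fix a path on which both conclusions hold.

1\) The sequence $\hat\Theta_t=\Theta_t+\sum_{k>t}\Xi_k$ satisfies, entrywise,

$$\hat\Theta_{t+1}=(1-\alpha_t)\hat\Theta_t+\alpha_t\big(\tilde F(\Theta_t)+o(1)\big).$$

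Let $\tilde F$ have modulus $c<1$ and fixed point $\tilde\theta$. Let $\Delta<\infty$ be the upper limit of the weighted distance from $\Theta_t$ to $\tilde\theta$. For every $\epsilon>0$, each coordinate is eventually averaged, with divergent total weight, with values within weighted distance $c\Delta+\epsilon$ of $\tilde\theta$. Thus $\Delta\le c\Delta$, and $\Delta=0$.

2\) Define $\tilde F$ by replacing the convergent policy in $F$ with its limit, which has full support. One component of $\tilde F$ is then a contraction in its own table and ignores the other table. The other component is a contraction in its own table and is Lipschitz in the first. Such a map is a contraction for suitable weights. By part 1, $\Theta_t\to\tilde\theta$, and by continuity $F(\tilde\theta)=\tilde F(\tilde\theta)=\tilde\theta$. ∎

*Proof of Corollary 3.* Write $H=H_{\rm lo}$. We apply Theorem 2 with $\eta$, $\eta/2$ or $\eta/4$.

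1\) Here $\mathcal E_W(L)=\delta$ for all $L\ge0$.

2\) Here $\Lambda_a(a)=\ln\frac{1-\delta}{\delta}$. In the first case $\mathcal E_W((H+\eta/2)/\tau)\le\delta$. In the second case $\mathcal E_W((H-\eta)/\tau)\ge1/2$.

3\) Let $\Sigma_{aa'}$ be the log-likelihood ratio of $a$ against $a'$. Under $a$, it is a sum of $n$ bounded i.i.d. terms with mean at least $D$, and

$$\min_{a'\neq a}\Sigma_{aa'}-\ln m\le\Lambda_a\le\min_{a'\neq a}\Sigma_{aa'}.$$

If $nD\ge(H+\eta)/\tau$, Hoeffding's inequality gives $\mathcal E_W((H+\eta/2)/\tau)\le me^{-cn}=o(\tau^2)$ for a constant $c>0$. If $nD\le(H-\eta)/\tau$, Chebyshev's inequality for a pair attaining $D$ gives $\mathcal E_W((H-\eta/2)/\tau)\ge1-O(\tau)$.

Now let $W'$ be $W$ followed by another channel. Let $\psi(z)$ be the probability that $z$ is mapped to a signal $z'$ with $\Lambda'_a(z')>L$. Then

$$\sum_zW(z|a)(1-\psi(z))\le\mathcal E_{W'}(L),\qquad \sum_z\sum_{a'\ne a}W(z|a')\psi(z)\le e^{-L}.$$

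Splitting the mass of $\{\Lambda_a\le L-g\}$ according to $1-\psi$ and $\psi$ gives $\mathcal E_W(L-g)\le\mathcal E_{W'}(L)+e^{-g}$. Taking $L=(H-\eta/4)/\tau$ and $g=\eta/(4\tau)$ yields $\mathcal E_{W'}(L)\ge1-O(\tau)$. ∎

### B. Missing Proofs in Section IV

*Proof of Lemma 5.* Let $(x,y)$ be a rest point, and write $V=V_x$ and $U=U_y$.

**LA's table.** At decision states, GA's rewards and the transitions depend on neither $a$ nor $\varepsilon$. So $y(d(i,\varepsilon),\cdot,\cdot)$ does not depend on $\varepsilon$. Define the mean vote

$$p_i=\sum_zW(z|1)\sum_{j,v}v\,\sigma_y((j,v)|d(i,1),z)\in[-1,1].$$

Then $x(d(i,1),a)-x(d(i,-1),a)=\frac23p_i\mathbf 1_{\{a=1\}}$. In particular, $\Delta_i:=\frac12[V(d(i,1))-V(d(i,-1))]$ satisfies $|\Delta_i|\le1/3$.

Subtracting the equations at $\top$ and $\bot$ gives

$$V(\top)-V(\bot)=\frac{1-\kappa}{1-\beta_{\rm lo}(1-\kappa)},\qquad U(\top,z)=U(\bot,z).$$

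By the definition of $\Gamma$, there are therefore numbers $K_i$ with

$$x(u(i,j,v,k),a)=K_i-\tau\big(c_a-\min_{a'}c_{a'}\big)-\beta_{\rm lo}\kappa\,vk\,\Delta_{i+1}\mathbf 1_{\{a=1\}}.\tag{2}$$

So $V$ is within $\kappa/3$ of $K_i$ at all probes of cell $i$. At decision states, action $1$ thus leads by at least $1/3-2\kappa/3>0$. It follows that $\Delta_i=p_i/3$.

**GA's table.** By (2), the posterior probability of a match at $u(i,j,v,k)$, given $z$, is

$$\phi\big(k(\ell_z-j)+1-\kappa'vp_{i+1}/\tau\big).$$

GA's expected continuation value after a probe depends only on $i$ and $z$. Averaging over $k$, we obtain numbers $K_{iz}$ with

$$y(d(i,\varepsilon),z,(j,v))=K_{iz}+\tau(\mathbf 1_{\{v=0\}}+\iota_j)+\frac{\beta_{\rm gl}}4\,\Phi\Big(\ell_z-j,\;1-\frac{\kappa'vp_{i+1}}\tau\Big).\tag{3}$$

**Closing the ring.** Since $\Phi$ is nondecreasing in its second argument, $p_{i+1}\ge0$ implies $p_i\le0$, and $p_{i+1}\le0$ implies $p_i\ge0$. As $N$ is odd, all $p_i$ vanish.

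Now $V=K_i$ at all probes of cell $i$, and action $1$ leads by exactly $2/3$ at decision states. Together with (2), (3) and the rewards, this determines both learning policies at every state, and they have the stated invariances. With both policies fixed, $F$ is a contraction, so the rest point is unique.

Finally, LA has no tie for the maximum at a probe because $c_1\notin\mathbb Z$. GA has none at a decision state because of the bonus for vote $0$ and the choice of $\iota$. In all other cases, $a=1$ and $b=b_0$ are strictly best. ∎

*Proof of Lemma 6.* At $\theta^*$, the state chain is invariant under rotating the cells, and under flipping all signs $\varepsilon$ and $v$ together. Forgetting the index $i$ gives a Markov chain that does not depend on $N$. So for an entry $q$ inside a cell, $\bar\nu(q)=N\nu_{\theta^*}(q)$ does not depend on $N$, $i$, $\varepsilon$ or the sign of $v$.

For $\operatorname{Re}\lambda\ge0$, denote the factor $\bar\nu(q)/(\bar\nu(q)+\lambda)$ as follows.

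| Entry $q$ | Factor |
|---|---|
| $(d(i,\varepsilon),1)$ | $R^{(1)}$ |
| $(u(i,j,\pm1,k),1)$ | $R^{(2)}_{jk}$ |
| $(u(i,j,\pm1,k),z,b)$ | $R^{(3)}_{jkzb}$ |
| $(d(i,\varepsilon),z,(j,\pm1))$ | $R^{(4)}_{jz}$ |

At these entries, the equation $J\xi=(\lambda/N)\xi$ says that $\xi(q)$ equals the factor times $(F'(\theta^*)\xi)(q)$.

**An eigenvector.** Let $\zeta^N=1$ and $s_{jkz}=\phi'(k(\ell_z-j)+1)$. Define

$$\begin{aligned}
\xi(d(i,\varepsilon),1)&=\varepsilon\zeta^i/3,\\
\xi(u(i,j,v,k),1)&=-\kappa'vk\,\zeta^{i+1}R^{(2)}_{jk},\\
\xi(u(i,j,v,k),z,b)&=-\frac{\kappa'}{2\tau}\,v\,\zeta^{i+1}s_{jkz}R^{(2)}_{jk}R^{(3)}_{jkzb},\\
\xi(d(i,\varepsilon),z,(j,v))&=\frac{\beta_{\rm gl}}2R^{(4)}_{jz}\sum_{k}\xi(u(i,j,v,k),z,b_0),
\end{aligned}$$

and set all other entries to zero. In the direction $\xi$, the following first-order variations vanish.

- The variation of $U$ vanishes at $\top$ and $\bot$. It also vanishes at decision states, where the greedy vote is $0$.
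- The variation of $V$ at decision states is odd in $\varepsilon$, so it cancels whenever $\varepsilon$ has mean zero.
- LA's expected continuation value after a decision state does not vary. Indeed, $V$ is constant on the probes of a cell, its variation is odd in $v$, and GA's policy is even in $v$.

Hence the eigenvalue equation holds at every entry except possibly $(d(i,\varepsilon),1)$.

Let $\sigma_{jz}$ be the probability of $(j,1)$ at a decision state, given $z$. Since $\xi(d,z,(j,v))$ is odd in $v$, the probability of $(j,\pm1)$ varies by $\sigma_{jz}\,\xi(d,z,(j,\pm1))/\tau$. The remaining equation is therefore $-\zeta G(\lambda)=1$, where

$$G(\lambda)=\frac{\beta_{\rm gl}\kappa'}{2\tau^2}\sum_{z,j,k}W(z|1)\,\sigma_{jz}\,s_{jkz}\,R^{(1)}R^{(2)}_{jk}R^{(3)}_{jkzb_0}R^{(4)}_{jz}.$$

The function $G$ does not depend on $N$.

**The value $G(0)$.** At $\lambda=0$ all factors equal one, and all summands are nonnegative. By (3), GA chooses her level and her vote independently, and vote $1$ has probability $1/(2+e)>1/5$.

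For $z\in\mathcal Z_0$, some level lies within $1/2$ of $\ell_z$. So the levels with $|\ell_z-j|>1$ have total probability at most

$$e\,|\mathcal J|\exp\Big(-\frac{\beta_{\rm gl}}{4\tau}\big[\Phi(\tfrac12,1)-\Phi(1,1)\big]\Big).$$

This is at most $1/2$ for small $\tau$, since $|\mathcal J|\le2h/\tau+5$. For the other levels, $s_{jkz}\ge\phi'(2)>1/10$. Hence $\sum_{j,k}\sigma_{jz}s_{jkz}\ge1/50$ on $\mathcal Z_0$, and (1) gives

$$G(0)\ge\beta_{\rm gl}\kappa'C/200=2.$$

**Choice of $N$.** Since $G(\lambda)\to0$ as $\lambda\to+\infty$, there is $\lambda_0>0$ with $G(\lambda_0)=1$. By the open mapping theorem, the image of $\{\operatorname{Re}\lambda>0\}$ under $G$ contains a neighborhood of $1$. For large odd $N$ there is thus $\lambda$ with $\operatorname{Re}\lambda>0$ and $G(\lambda)=\exp(\pi\sqrt{-1}/N)$. Then $\zeta=-1/G(\lambda)$ satisfies $\zeta^N=1$, and $\lambda/N$ is an eigenvalue of $J$. ∎

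*Proof of Lemma 7.* We verify the hypotheses of Proposition 11.

**An unstable functional.** Let $\Pi$ be a complex left eigenvector of $J$ whose eigenvalue has positive real part. Near $\theta^*$, the map $F$ does not depend on an entry $q=(d,a)$ with $d$ a decision state and $a\ge2$. The corresponding column of $J$ contains only the diagonal entry $-\nu_{\theta^*}(q)$, so $\Pi_q=0$.

We claim that $\Pi_{(d,1)}\ne0$ for some decision state $d$. Otherwise, $\Pi$ would restrict to a left eigenvector of the matrix obtained from $J$ by deleting the rows and columns of LA's entries at decision states. This matrix is block triangular, because LA's other targets do not depend on $y$. Its diagonal blocks have the form $\mathrm{diag}(\nu)(\beta P'-I)$, with $P'$ substochastic and $\beta<1$. By Gershgorin's theorem their eigenvalues have negative real parts, a contradiction. Fix such a state $d=d(i,\varepsilon)$.

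**Removing the Markov noise.** We use the Poisson equation method [16]. Put $I_{t+1}=(\Theta_{t+1}-\Theta_t)/\gamma_t$, and write $\mathbb E[I_{t+1}|\mathcal G_t]=g(\Theta_t,S_t)$. The frozen state chain $P_\theta$ is irreducible and smooth in $\theta$. If $\varpi_\theta$ is its stationary law, then $f(\theta)=\sum_s\varpi_\theta(s)g(\theta,s)$. The function

$$\psi(\theta,\cdot)=(I-P_\theta+\mathbf 1\varpi_\theta)^{-1}\big(g(\theta,\cdot)-f(\theta)\big)$$

solves $\psi-P_\theta\psi=g-f$. Both $f$ and $\psi$ are defined for all real tables and are locally Lipschitz. Therefore

$$\Upsilon_{t+1}=I_{t+1}-f(\Theta_t)+\psi(\Theta_t,S_{t+1})-\psi(\Theta_t,S_t)$$

is a bounded martingale difference. Since $\gamma_t-\gamma_{t+1}=O(\gamma_t^2)$, the sequence $\tilde\Theta_t=\Theta_t+\gamma_t\psi(\Theta_t,S_t)$ satisfies

$$\tilde\Theta_{t+1}-\tilde\Theta_t=\gamma_t\big(f(\Theta_t)+\Upsilon_{t+1}\big)+O(\gamma_t^2).$$

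Let $M=|\mathcal S|$ and $\bar\Upsilon_{n+1}=\sum_{t=nM}^{nM+M-1}\Upsilon_{t+1}$. Summing over a block gives

$$\tilde\Theta_{(n+1)M}-\tilde\Theta_{nM}=\gamma_{nM}\big(Mf(\tilde\Theta_{nM})+\bar\Upsilon_{n+1}+O(\gamma_{nM})\big).\tag{4}$$

**Excitation.** Choose $z\in\mathcal Z_0$. Then $W(z|1)>0$, and $W(z|a)>0$ for some $a\ge2$. Choose $b=(j,1)$ and $s'=u(i,j,1,1)$ for any level $j$. Given $S_t=d$, compare the two outcomes

$$(A_t,Z_t,B_t,S_{t+1})=(1,z,b,s')\quad\text{and}\quad(a,z,b,s').$$

Both have probability bounded below. They give the same update of $Y_t$ and the same $\psi$-terms. At $\theta^*$, LA's temporal difference in the first outcome is $\varepsilon/3$, while her update in the second is annihilated by $\Pi$. So the two values of $\Pi\Upsilon_{t+1}$ differ by at least $|\Pi_{(d,1)}|/6$ when $\Theta_t$ is near $\theta^*$.

Each block visits $d$ with conditional probability bounded below, and the tables move by $O(\gamma_{nM})$ within it. By orthogonality of martingale differences,

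$$\liminf_n\mathbb E\big[|\Pi\bar\Upsilon_{n+1}|^2\,\big|\,\mathcal G_{nM}\big]>0\quad\text{on }\{\Theta_t\to\theta^*\}=\{\tilde\Theta_{nM}\to\theta^*\}.$$

The value $\Pi\bar\Upsilon_{n+1}$ depends only on the unstable component of $\bar\Upsilon_{n+1}$. Proposition 11, applied to (4), completes the proof. ∎

### C. Auxiliary Statements

**Proposition 10** ([8, Theorems 1 and 3]). *Let $Q_{t+1}(q)=Q_t(q)+\alpha_t(q)[(\mathrm TQ_t)(q)-Q_t(q)+w_{t+1}(q)]$, where $\mathrm T$ is a maximum-norm contraction. Suppose that the $\alpha_t(q)\in[0,1]$ are adapted, that $\sum_t\alpha_t(q)=\infty$ almost surely, and that $\sum_t\alpha_t(q)^2$ is bounded by a constant. Suppose that the $w_{t+1}$ are martingale differences with conditional variance $O(1+\|Q_t\|^2)$. Then $Q_t$ converges almost surely to the fixed point of $\mathrm T$.*

**Proposition 11** (special case of [14, Theorem 2.2.4]). *Let $\theta_{n+1}-\theta_n=c_n(f(\theta_n)+w_{n+1}+r_{n+1})$ be adapted to $(\mathcal F_n)$, with deterministic $c_n>0$ and $\sum c_n^2<\infty$. Let the $w_n$ be bounded martingale differences, and let $r_n$ be adapted with $\sum\|r_n\|^2<\infty$. Suppose that $f(\theta^*)=0$, that $f$ is $C^2$ near $\theta^*$, and that $f'(\theta^*)$ has an eigenvalue with positive real part. Let $w^+$ denote the spectral projection of $w$ associated with all such eigenvalues. If $\liminf_n\mathbb E[\|w^+_{n+1}\|^2|\mathcal F_n]>0$ almost surely on $\{\theta_n\to\theta^*\}$, then this event has probability zero.*
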